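# Where the Rank-1 Bias Ends: Gradient Descent Can Select a Complex Factorization in Lifted Matrix Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

The lifted approach to matrix sensing runs gradient descent (GD) over order-$l$ tensors from a small initialization, then rounds the result to its dominant rank-1 component. The known bias of GD towards rank-1 tensors covers a finite horizon. We show that it does not extend to the limit for a rank-two ground truth, even with an arbitrarily small restricted isometry (RIP) constant.

Let the ground truth have eigenvalues $1$ and $\beta$, where $\beta\le1/2$ if $l\in\{2,3\}$, and $\beta$ is below a constant depending on $l$ otherwise. Assume that the RIP constant and the step-size are small in terms of $l$ and $\beta$. Assume also an eigenvalue gap condition, which holds with probability $0.99$ for $O(n)$ Gaussian measurements. Then, for almost every initial direction and all sufficiently small scales, GD converges to zero loss. As the scale vanishes, its limit approaches an explicit family of tensors built from a complex factorization $M^*=\mathrm{Re}(uu^*)$. A rank-1 approximation captures at most a fraction $(1+\beta)^{1-l}$ of their squared norm, and rounding them loses at least $(1-1/l)\beta$ of the trace of $M^*$.

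## 1 Introduction

Matrix sensing asks for a positive semidefinite matrix $M^*\in\mathbb R^{n\times n}$ of rank at most $r$, given $b=\mathcal A(M^*)=(\langle A_i,M^*\rangle)_{i=1}^m$ with symmetric $A_i$. Its factorized form is

$$\min_{X\in\mathbb R^{n\times r}}\ \|\mathcal A(XX^\top)-b\|_2^2\qquad\text{(Unlifted Problem)}.\tag{1}$$

To escape the spurious solutions of (1), Ma, Lavaei and Sojoudi [1], extending [2], replace $X$ by a tensor in $(\mathbb R^{n\times r})^{\otimes l}$. We flatten this tensor into a matrix $W\in\mathbb R^{n^l\times r^l}$, so that the rank-1 tensor $\mathrm{vec}(X)^{\otimes l}$ becomes the Kronecker power $X^{\otimes l}$. Up to a constant factor, their objective is

$$\min_W\ h(W):=\tfrac14\|\mathcal A^{\otimes l}(WW^\top)-b^{\otimes l}\|_F^2\qquad\text{(Lifted Problem)}.\tag{2}$$

Their method starts GD at $\epsilon X_0^{\otimes l}$ and applies tensor PCA to the final iterate. The second step is motivated by [1, Theorem 1]: if a horizon $T$ is fixed and $\epsilon$ is then taken small enough, the iterates are approximately rank-1 between a waiting time and $T$. The proof needs $\epsilon$ to be exponentially small in $T$, whereas rounding takes place after convergence. This raises a question: *is the tensor to which GD converges still approximately rank-1?*

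We show that the answer can be negative on the easiest instances, including Gaussian ones. Let $M^*=e_1e_1^\top+\beta e_2e_2^\top$ and $u=e_1+\mathrm i\sqrt\beta\,e_2$. A symmetric sensing matrix cannot distinguish $uu^*$ from its real part $M^*$. Hence (2) has a zero-loss solution with just two columns, $\mathrm{Re}\,u^{\otimes l}$ and $\mathrm{Im}\,u^{\otimes l}$. The intended rank-1 tensors have matrix rank $2^l$. Small initialization favors low matrix rank, so here it works against low tensor rank.

### 1.1 Related Works

**Lifted matrix sensing.** The conversion of spurious solutions into strict saddles is studied in [2] for $r=1$ and in [1] for general $r$. Shen et al. [3] simulate lifted escape steps in the original space, and use the rank-1 bias of [1] to motivate their projection. These works do not identify the limit of lifted GD. Our results do not affect their escape guarantees.

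**Small initialization.** Recovery and incremental learning under RIP are established for (1) in [4, 5]. Closest to our mechanism is the greedy low-rank learning of Li, Luo and Lyu [6], in which gradient flow adds one column at a time. Lemma 5 adapts their argument for leaving a saddle. Their description assumes a simple top eigenvalue at each saddle. In (2), the relevant eigenvalue has multiplicity $l$ for an exact isometry. We must determine how this tie is broken and where the resulting trajectory ends.

**Costs of over-parametrization.** McRae and Zhang [7] show that increasing the search rank can create spurious local minima. In our examples GD reaches a global minimum, and the error comes from which one it selects.

### 1.2 Main Contributions

Throughout, $M^*$ has rank two and eigenvalue ratio $\beta\le1/2$.

1. We determine the small-initialization limit of GD on (2), up to a phase, for almost every initial direction (Theorem 1). The result assumes a gap condition, a small RIP constant and a small step-size, with thresholds independent of $n$ and $r$. For $l\ge4$ it also requires small $\beta$.
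2. We bound the distance of this limit from rank-1 tensors and the error of rounding it (Proposition 1). GD is close to it after $O(\log(1/\epsilon))$ steps, so the horizon of [1] has the optimal order in $\epsilon$.
3. We show that the leading term of the required gap is a perfect square. As a result, the gap condition holds with probability close to one for $O(n)$ Gaussian measurements (Theorem 2).

## 2 Preliminaries

After rotating and rescaling, we take $M^*=e_1e_1^\top+\beta e_2e_2^\top$ with $0<\beta\le1/2$. The integers $n,r,l$ are all at least $2$.

**Definition 1 (RIP).** The operator $\mathcal A$ is $\delta$-RIP if $\big|\|\mathcal A(B)\|_2^2-\|B\|_F^2\big|\le\delta\|B\|_F^2$ for all symmetric $B$ of rank at most $4$.

Write $\mathcal H=\mathcal A^*\mathcal A$, $Q=\mathcal H(M^*)$ and $\Pi(B)=(B+B^\top)/2$. An exact isometry has $\mathcal H=\Pi$. GD on (2) is

$$W_{t+1}=(I+\eta R(W_t))W_t,\qquad R(W):=Q^{\otimes l}-\mathcal H^{\otimes l}(WW^\top),\qquad W_0=\epsilon X_0^{\otimes l}.\tag{3}$$

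**Definition 2 (Rounding).** Let $\|W\|_S=\max_{\|X\|_F=1}|\langle W,X^{\otimes l}\rangle|$. Rank-1 rounding picks a maximizer $X$ and returns $\hat M=\|W\|_S^{2/l}XX^\top$.

This is the tensor PCA step of [1], solved exactly. The best rank-1 approximation of a symmetric tensor $W$ captures the fraction $\|W\|_S^2/\|W\|_F^2$ of its squared norm.

For orthonormal vectors $y,z$, define the unit tensor
$$[y,z]:=l^{-1/2}\sum_{j=1}^l y^{\otimes(j-1)}\otimes z\otimes y^{\otimes(l-j)}.$$

## 3 Complex Factorizations in the Lifted Formulation

Given orthonormal $q_1,q_2\in\mathbb R^r$, put $p_1=q_1^{\otimes l}$ and $p_2=[q_1,q_2]$. With $u=e_1+\mathrm i\sqrt\beta e_2$, define the symmetric tensors

$$W^\theta:=\mathrm{Re}(e^{\mathrm i\theta}u^{\otimes l})\,p_1^\top+\mathrm{Im}(e^{\mathrm i\theta}u^{\otimes l})\,p_2^\top.\tag{4}$$

**Proposition 1.** *For every $\mathcal A$ and $\theta$:*

1. *$h(W^\theta)=0$ and $\|W^\theta\|_F^2=(1+\beta)^l$.*
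2. *$\|W^\theta\|_S^2\le1+\beta$, and rounding satisfies*
$$\sqrt2\,\|\hat M-M^*\|_F\ \ge\ \mathrm{tr}(M^*-\hat M)\ \ge\ 1+\beta-(1+\beta)^{1/l}\ \ge\ (1-1/l)\beta.$$
3. *$W^\theta$ is at $\|\cdot\|_S$-distance at least $\beta$ from every symmetric rank-1 tensor.*
4. *If $l$ is fixed, $|\theta|\le\beta$ and $\beta\to0$, the nonzero eigenvalues of $\hat M$ are $1+O(\beta)$ and $\beta/l+O(\beta^{3/2})$.*

The proof is in Appendix B. By part 4, rounding shrinks a small second eigenvalue by the factor $l$, so rescaling $\hat M$ does not repair it.

Part 4 also limits [1, Proposition 2], which maps the dominant component of a nearly rank-1 first-order point of (2) to a first-order point of (1). The tensor $W^0$ is a global minimizer within $O(\sqrt\beta)$ of a rank-1 tensor. Yet for $\mathcal H=\Pi$, the nonzero eigenvalues of $XX^\top$ at a first-order point of (1) lie in $\{1,\beta\}$. That correspondence can therefore hold only approximately.

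## 4 Implicit Bias of Gradient Descent over an Infinite Horizon

### 4.1 The First Saddle and the Gap Condition

For small $\delta$, the equation $\mathcal H(M^*-xx^\top)x=0$ has a unique solution $\bar x$ near $e_1$ (Lemma 2). GD first approaches a saddle with the single column $\bar x^{\otimes l}$. Its residual operator there is

$$\bar R:=Q^{\otimes l}-P^{\otimes l},\qquad P:=\mathcal H(\bar x\bar x^\top).$$

This operator preserves the subspace $V_{\rm sym}$ of symmetric tensors in $V:=(\mathbb R^n)^{\otimes l}$. Let $\mu$ and $\mu'$ be its largest eigenvalues on $V_{\rm sym}$ and $V_{\rm sym}^\perp$.

**Definition 3 (Gap condition).** The operator $\mathcal A$ satisfies the gap condition if $\mu>\mu'$.

Let $v_1,v_2$ be the top two unit eigenvectors of $Q$, with $v_j^\top e_j>0$. We call $X_0$ *generic* if $X_0^\top v_1$ and $X_0^\top v_2$ are linearly independent, and we let $q_1,q_2$ be their Gram–Schmidt orthonormalization. Almost every $X_0$ is generic. In particular, the randomly perturbed spectral initialization of [1] is generic almost surely.

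### 4.2 Main Ideas and Proof Sketch

The argument has four steps.

1. Near the first saddle, $l$ columns compete to fit the second eigenvalue. The gap condition makes the symmetric one emerge while all the others are still negligible.
2. For $\mathcal H=\Pi$, the two surviving columns obey a differential equation in $l+1$ variables. Its relevant orbits converge to $u^{\otimes l}$.
3. The error made in leaving the saddle is too small to change this destination.
4. The point $u^{\otimes l}$ has zero loss for every operator and is nondegenerate up to phase. The residual vanishes there, so the other columns stop growing.

Lemmas 3–6 in Appendix C carry out these steps. Only the second restricts $\beta$ beyond $\beta\le1/2$.

**Theorem 1.** *For each $l\ge2$ there is $\beta_l\in(0,1/2]$, with $\beta_2=\beta_3=1/2$, such that the following holds. For $0<\beta\le\beta_l$ there are $\delta_0,\eta_0>0$ depending only on $l$ and $\beta$. Suppose that $\mathcal A$ is $\delta_0$-RIP and satisfies the gap condition, that $0<\eta\le\eta_0$, and that $X_0$ is generic.*

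*Then for every $\zeta>0$ there are $\epsilon_0,C>0$ such that, whenever $0<\epsilon<\epsilon_0$, the iterates (3) converge to a point of zero loss, and for some $\theta\in[-\beta,\beta]$,*
$$\|W_t-W^\theta\|_F\le\zeta\qquad\text{for all }t\ge C\log(1/\epsilon).$$
*The constants $\epsilon_0$ and $C$ may depend on the instance, $X_0$, $\eta$ and $\zeta$.*

## 5 The Gap Condition is Typical

For $\mathcal H=\Pi$ we have $\mu=\mu'=\beta$. To leading order, the tie is broken in favor of $\mu$ by the square of

$$\tau:=\sum_{i=1}^m(A_i)_{11}(A_i)_{12}.$$

**Theorem 2.** *Fix $l\ge2$ and $0<\beta\le1/2$.*

1. *There are $C,\delta_1>0$, depending only on $l$ and $\beta$, such that every $\delta$-RIP operator with $0<\delta\le\delta_1$ and $|\tau|\ge C\delta^{3/2}$ satisfies the gap condition.*
2. *Let $A_i=(G_i+G_i^\top)/(2\sqrt m)$, where the $G_i$ have independent standard Gaussian entries. For all $\delta,p\in(0,1)$ there is $C'=C'(l,\beta,\delta,p)$ such that, if $m\ge C'n$, then with probability at least $1-p$ the operator is $\delta$-RIP and satisfies the gap condition.*

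The proof is in Appendix D. For a deterministic example, let $B_1=e_1e_1^\top$ and $B_2=(e_1e_2^\top+e_2e_1^\top)/\sqrt2$. Choose $\mathcal A$ with
$$\mathcal H=\Pi+\delta\big(\langle B_1,\cdot\rangle B_2+\langle B_2,\cdot\rangle B_1\big).$$
It is $\delta$-RIP and has $\tau=\delta/\sqrt2$, so part 1 applies for all small $\delta>0$.

Combining Proposition 1 with the two theorems gives the following at the level $l=3$ used in the experiments of [1].

**Corollary 1.** *Let $l=3$ and $\beta=1/2$. There are absolute constants $C,\eta_0>0$ such that $m\ge Cn$ Gaussian measurements have the following property with probability at least $0.99$. For every $0<\eta\le\eta_0$, every generic $X_0$ and all sufficiently small $\epsilon>0$, GD converges to a tensor of zero loss. Its best rank-1 approximation captures less than $45\%$ of its squared norm, and rounding gives $\|\hat M-M^*\|_F>1/4$.*

For $r=2$, the unlifted problem has no spurious local minima on these same instances, since their RIP constant is below $1/2$ [8].

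## 6 Conclusion

Under the assumptions of Theorem 1, small initialization leads GD to a tensor of low matrix rank for which rank-1 rounding fails. The ground truth is still encoded there: the partial trace of $W^\theta(W^\theta)^\top=\mathrm{Re}\,(uu^*)^{\otimes l}$ over $l-1$ modes equals $(1+\beta)^{l-1}M^*$. A partial trace thus decodes these tensors exactly.

We do not treat ground truths of rank above two, or $\beta>\beta_l$. We also do not quantify $\epsilon_0$. The proof separates the competing columns by a power of $\epsilon$ whose exponent is of order $\mu-\mu'$, so it makes no prediction for the moderately small scales used in experiments.

## A Additional Definitions and Supporting Lemmas

### A.1 Notations

Unless stated otherwise, constants and $O(\cdot)$ depend only on $l$ and $\beta$. Put $\mathbf e=e_1^{\otimes l}$, $\mathbf f=[e_1,e_2]$ and $D=(M^*)^{\otimes l}$.

Let $E_1=e_1e_1^\top$, $E_2=e_2e_2^\top$ and $E_3=I-E_1-E_2$. For $\omega\in\{1,2,3\}^l$, the range of $E_\omega=\bigotimes_jE_{\omega_j}$ is a *block*. Its *weight* is the number of $j$ with $\omega_j\ne1$. Define $Ky=\Pi^{\otimes l}(\mathbf ey^\top)\mathbf e$. On a block of weight $k$, $K$ is the scalar $2^{-k}$, and $D$ is the scalar $\beta^k$ or $0$.

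To obtain estimates independent of $n$, we equip $V$ with
$$\|y\|:=\sum_\omega\|E_\omega y\|_*.$$
Here $\|\cdot\|_*$ is the nuclear norm, the least value of $\sum|\lambda_j|$ over expansions into unit product tensors. We have $\|y\|_2\le\|y\|$ and $\|\mathbf f\|=\sqrt l$. An operator that is scalar on each block has norm equal to its largest absolute scalar. A product $\bigotimes B_j$ has norm at most $3^l\prod\|B_j\|_2$.

For operators on $V$, $O(\cdot)$ bounds both this induced norm and the Euclidean one. For complex tensors, $\|y+\mathrm iz\|=\|y\|+\|z\|$.

Extend $p_1,p_2$ to an orthonormal basis $(p_j)$ of $(\mathbb R^r)^{\otimes l}$ whose members are either symmetric or orthogonal to all symmetric tensors. We call $Wp_j$ the *columns* of $W$. Both $h$ and $W_0$ are invariant under permutations of the modes, so every $W_t$ is too. Hence $R(W_t)$ preserves $V_{\rm sym}$, and the two kinds of columns stay in $V_{\rm sym}$ and $V_{\rm sym}^\perp$ respectively.

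### A.2 Technical Lemmas

Polarization of RIP gives $|\langle(\mathcal H-\Pi)B,B'\rangle|\le\delta\|B\|_F\|B'\|_F$ for symmetric $B,B'$ of rank at most two. Therefore

$$\|\mathcal H-\Pi\|_\diamond:=\sup_{\|y\|_2=\|z\|_2=1}\|(\mathcal H-\Pi)(yz^\top)\|_2\le\delta.\tag{5}$$

**Lemma 1.** *Assume (5) with $\delta\le1$. Then $Q^{\otimes l}=D+O(\delta)$. For $y,z\in V$, the operators $\mathcal H^{\otimes l}(yz^\top)$ and $\xi\mapsto\mathcal H^{\otimes l}(y\xi^\top)z$ are $O(\|y\|\|z\|)$. They change by $O(\delta\|y\|\|z\|)$ when $\mathcal H$ is replaced by $\Pi$. If $\sum_j\|W_tp_j\|=O(1)$ and $\eta$ is below a constant, then*
$$h(W_{t+1})\le h(W_t)-\tfrac\eta2\|\nabla h(W_t)\|_F^2.\tag{6}$$

*Proof.* For unit product tensors $y,z$, each operator is a tensor product of $l$ bounded factors. By (5), each factor changes by $O(\delta)$. Telescoping and summing over nuclear decompositions gives the estimates.

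The Hessian of $h$ is $\Delta\mapsto-R(W)\Delta+2\mathcal H^{\otimes l}(W\Delta^\top)W$. By the estimates, its Euclidean norm is $O(1)$ on the segment from $W_t$ to $W_{t+1}$. This gives (6). ∎

**Lemma 2.** *On a $\|\cdot\|_\diamond$-ball of constant radius around $\Pi$, the equation $\mathcal H(M^*-xx^\top)x=0$ has a unique solution $\bar x$ near $e_1$. Its first two derivatives in $\mathcal H$ are $O(1)$. The function*
$$\chi(\mathcal H):=Q_{12}-(1-\beta)P_{12}$$
*agrees with $\beta\tau$ to first order at $\Pi$.*

*Proof.* The equation is linear in $\mathcal H$ and cubic in $x$, with bounded derivatives. Its $x$-Jacobian at $(\Pi,e_1)$ is $M^*-2E_1-I$, whose inverse has norm at most $2$. The implicit function theorem gives the claims on $\bar x$.

Note that $\tau=\mathcal H(E_1)_{12}$, and put $\tau'=\mathcal H(E_2)_{12}$. To first order, $\bar x_2=\beta\tau'/(1-\beta)$ and $P_{12}=\tau+\bar x_2$. Since $Q_{12}=\tau+\beta\tau'$, the last claim follows. ∎

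## B Additional Details for Complex Factorizations

*Proof of Proposition 1.* (1) We have $W^\theta(W^\theta)^\top=\mathrm{Re}\,(uu^*)^{\otimes l}$, $\mathcal A(uu^*)=b$ and $\|u\|_2^2=1+\beta$.

(2) Let $\|X\|_F=1$, $x_j=Xq_j$ and $\phi=e^{\mathrm i\theta}(u^\top x_1)^{l-1}$. Then $|\phi|\le\|x_1\|_2^{l-1}$ and
$$\langle W^\theta,X^{\otimes l}\rangle=\mathrm{Re}(\phi u)^\top x_1+\sqrt l\,\mathrm{Im}(\phi u)^\top x_2.\tag{7}$$
By Cauchy–Schwarz and the binomial theorem, the square of (7) is at most
$$(1+\beta)\|x_1\|_2^{2l-2}\big(\|x_1\|_2^2+l\|x_2\|_2^2\big)\le(1+\beta)\big(\|x_1\|_2^2+\|x_2\|_2^2\big)^l\le1+\beta.$$
Thus $\mathrm{tr}\,\hat M\le(1+\beta)^{1/l}\le1+\beta/l$. Since $\hat M\succeq0$, we also have $\mathrm{tr}(M^*-\hat M)\le\langle E_1+E_2,M^*-\hat M\rangle\le\sqrt2\|M^*-\hat M\|_F$.

(3) For symmetric tensors, $\|\cdot\|_S$ equals the norm of the associated multilinear form [9]. Evaluate the form of $W^\theta$ at $(yq_1^\top,zq_1^\top,e_1q_1^\top,\dots,e_1q_1^\top)$. The result is $y^\top\mathrm{Re}(e^{\mathrm i\theta}uu^\top)z$. On $\mathrm{span}(e_1,e_2)$ this matrix is a reflection multiplied on both sides by $\mathrm{diag}(1,\sqrt\beta)$, so its second singular value is at least $\beta$. A rank-1 tensor restricts to a matrix of rank at most one.

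(4) Write $X_{jk}=e_j^\top Xq_k$. In $C^2$ on the unit sphere, (7) equals
$$X_{11}^l+\sqrt{l\beta}\,\big(X_{11}^{l-1}X_{22}+(l-1)X_{11}^{l-2}X_{12}X_{21}\big)+O(\beta).$$
The maximizers of $|X_{11}|^l$ are $\pm e_1q_1^\top$, with Riemannian Hessian $-lI$. The perturbed maximizers are therefore $\pm(e_1q_1^\top+\sqrt{\beta/l}\,e_2q_2^\top)+O(\beta)$, with value $1+O(\beta)$. They are supported on the four entries on which (7) depends. ∎

## C Additional Details for the Implicit Bias of GD

### C.1 Only Two Columns Emerge

**Lemma 3.** *There are constants $a_1,C_1>0$ with the following property. Let $0<a\le a_1$ and $\delta,\eta\le a^2$. Let $\mathcal A$ be $\delta$-RIP and satisfy the gap condition, and let $X_0$ be generic. For small $\epsilon$ there is a time $t_*$, at most an $\epsilon$-independent multiple of $L:=\log(1/\epsilon)$, such that*
$$\|W_{t_*}p_1-\mathbf e\|+\|W_{t_*}p_2-a\mathbf f\|\le C_1a^2,\qquad \lim_{\epsilon\to0}\sum_{j\ge3}\|W_{t_*}p_j\|=0.$$

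*Proof.* Let $c=Wp_1$ and $d=Wp$. Here $p=p_2+p'$, where $p'$ is a fixed symmetric tensor orthogonal to $p_1,p_2$. We take $p'=0$ unless stated otherwise. Use the coordinates
$$c=s(\mathbf e+y),\qquad d=\kappa c+\sigma(\mathbf f+z),\qquad y\perp\mathbf e,\quad z\perp\mathbf e,\mathbf f.$$

**Step 1: alignment.** For fixed $t$, we have $W_t=\epsilon(I+\eta Q^{\otimes l})^tX_0^{\otimes l}+o(\epsilon)$. Let $\nu_1,\nu_2$ be the top eigenvalues of $Q$. On $V_{\rm sym}$, the top two eigenvalues of $Q^{\otimes l}$ are $\nu_1^l$ and $\nu_1^{l-1}\nu_2$, and both are simple. Their eigenvectors are $v_1^{\otimes l}=\mathbf e+O(\delta)$ and $[v_1,v_2]=\mathbf f+O(\delta)$.

By the choice of $q_1,q_2$, the tensor $X_0^{\otimes l}p_1$ has a positive component on the first eigenvector. The tensor $X_0^{\otimes l}p$ has no component on the first and a positive one on the second. Hence there is $t_0=t_0(p)$, independent of $\epsilon$, at which for all small $\epsilon$,
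$$y,z=O(a^2),\qquad 0<\sigma/s\le a^3,\qquad|\kappa|\le a^3.$$
At that time $s/\epsilon$ and $\sigma/\epsilon$ tend to positive limits.

**Step 2: invariant estimates.** Let $S_t$ be the sum of the norms of the symmetric columns with $j\ge3$. Let $N_t$ be the corresponding sum for the columns in $V_{\rm sym}^\perp$. Define $t_*$ as the first $t\ge t_0(p_2)$ at which
$$\sigma_t\ge a,\qquad S_t\ge a^2,\qquad\text{or}\qquad N_t\ge1/L.$$

Suppose inductively that $0<s\le1+a$, that $\|y\|\le a$, and that the columns other than $c$ have total norm at most $3\sqrt l\,a$. Lemma 1 gives
$$R(\mathbf e+y)=(1-s^2)\mathbf e+(D-2s^2K)y+O(a^2).$$
On a block of weight $k\ge1$, the scalar $D-2s^2K-(1-s^2)I$ is at most $-2^{-k}+3a$, because $\beta\le1/2$. Writing $+$ for the next iterate, we obtain
$$s_+=s\big(1+\eta(1-s^2+O(a^2))\big),\qquad\|y_+\|\le(1-2^{-l-1}\eta)\|y\|+O(\eta a^2).\tag{8}$$
So $y=O(a^2)$ and $s\le1+O(a^2)$ persist. Consequently $R=D-s^2\mathbf e\mathbf e^\top+O(a^2)$.

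Since $z$ is symmetric and orthogonal to $\mathbf e,\mathbf f$, it is supported on blocks where $D\le\beta^2$. Thus, for $\|z\|\le1$,
$$\sigma_+=\sigma\big(1+\eta(\beta+O(a^2))\big),\qquad\|z_+\|\le(1-\eta\beta/4)\|z\|+O(\eta a^2),\qquad\kappa_+=\kappa+O(\eta a^2\sigma/s).\tag{9}$$
So $z=O(a^2)$ persists. While $s<1/4$, the ratio $\sigma/s$ is multiplied by at most $1-\eta/4$ per step. Once $s\ge1/4$, it stays so, and $\sigma$ grows geometrically. Summing the two geometric series gives $\kappa_t=O(a^3+a^2\sigma_t)$.

In particular $\|d\|\le2\sqrt l\,a$, which closes the induction up to $t_*$. The growth of $\sigma$ also bounds $t_*$ by a multiple of $L$.

**Step 3: the other symmetric columns.** Fix $J>0$ and a symmetric $p_j$ with $j\ge3$. Estimate (9) also applies to $p=p_2\pm Jp_j$, from a time independent of $\epsilon$. The two coefficients $\sigma^\pm$ are positive and sum to $2\sigma\le4a$. Both tensors $W_t(p_2\pm Jp_j)$ are therefore $O(a)$, and so $\|W_tp_j\|=O(a/J)$. Before that time the column is $o(1)$. Since $J$ is arbitrary, $\sup_{t\le t_*}S_t\to0$.

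**Step 4: the remaining columns.** Fix a small $\rho>0$. Say that a step $t\in[t_0,t_*)$ has type 0 if $\|R(W_t)-Q^{\otimes l}\|_2\le\rho$, and type 1 if $\|R(W_t)-\bar R\|_2\le\rho$. We claim that the number of other steps is bounded independently of $\epsilon$.

For any $\rho'>0$, (6) and (9) show that all but boundedly many steps have $\|\nabla h\|_F\le\rho'$ and $\sigma\le\rho'$. As $\rho',\epsilon\to0$, such iterates accumulate only at critical points with $WW^\top=c'c'^\top$, where $c'=s'(\mathbf e+O(a^2))$ and $0\le s'\le2$. The $\mathbf e$-component of the critical point equation gives $s'=0$ or $s'=1+O(a^2)$.

On a ball of radius $O(a^2)$ about $\mathbf e$, the one-column objective has Hessian $\mathbf e\mathbf e^\top+2K-D+O(a^2)\succ0$. Its only critical point there is $\bar x^{\otimes l}$. So $c'\in\{0,\bar x^{\otimes l}\}$, and the claim follows by compactness.

By (8), steps of different types are never adjacent. The typed steps thus form boundedly many runs. In each run, the operator $Q^{\otimes l}$ or $\bar R$ has unit eigenvectors $\varphi_1,\varphi_2$ within Euclidean distance $O(\delta)$ of $\mathbf e,\mathbf f$. Their eigenvalues $(\lambda_1,\lambda_2)$ are $(\nu_1^l,\nu_1^{l-1}\nu_2)$ for type 0 and $(0,\mu)$ for type 1. The quantities
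$$\langle\varphi_1,c\rangle\qquad\text{and}\qquad\langle\varphi_1,c\rangle\langle\varphi_2,d\rangle-\langle\varphi_2,c\rangle\langle\varphi_1,d\rangle$$
are within a factor $2$ of $s$ and $s\sigma$. Each step multiplies them by $1+\eta\lambda_1+O(\rho)$ and $(1+\eta\lambda_1)(1+\eta\lambda_2)+O(\rho)$ respectively.

Let $n_0,n_1$ count the steps of each type before $t_*$. Let $g,g_0,g_1,g_1'$ be the values of $\log(1+\eta\lambda)$ at $\lambda=\nu_1^l,\ \nu_1^{l-1}\nu_2,\ \mu,\ \mu'$. Then $g>g_0>0$, and the gap condition gives $g_1>g_1'>0$. Write $\lesssim$ for an inequality up to $C\rho L+C_\rho$, where $C$ is independent of $\rho,\epsilon$ and $C_\rho$ is independent of $\epsilon$. Since $s$ and $\sigma$ remain bounded,
$$n_0g\lesssim L,\qquad n_0g_0+n_1g_1\lesssim L.$$
On $V_{\rm sym}^\perp$, the positive definite operators $I+\eta Q^{\otimes l}$ and $I+\eta\bar R$ have norms at most $e^{g_0}$ and $e^{g_1'}$. Therefore
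$$\log N_{t_*}\lesssim-L+n_0g_0+n_1g_1'\lesssim-\Big(1-\frac{g_1'}{g_1}\Big)(L-n_0g_0)\lesssim-\Big(1-\frac{g_1'}{g_1}\Big)\Big(1-\frac{g_0}{g}\Big)L.$$
For small $\rho$, this bounds $N_{t_*}$ by a positive power of $\epsilon$.

**Step 5: the exit point.** By Steps 3 and 4, stopping is caused by $\sigma$, so $\sigma_{t_*}=a+O(a^2)$. The number of steps with $s<1/4$ tends to infinity as $\epsilon\to0$, and $\sigma/s$ contracts during them. Hence $\sigma=o(1)$ when $s$ reaches $1/4$, and the remaining time until $t_*$ also tends to infinity. Now (8) gives $s_{t_*}=1+O(a^2)$. Together with Step 2, this proves the lemma. ∎

### C.2 The Two-Column Flow

Encode two columns as $\psi=c+\mathrm id$, and put $\psi_*=u^{\otimes l}$. Their gradient flow for $\mathcal H=\Pi$ is
$$\dot\psi=\big(D-\Pi^{\otimes l}(\mathrm{Re}\,\psi\psi^*)\big)\psi.\tag{10}$$
Let $\mathcal C$ be the closure of the union of the forward orbits of $\mathbf e+\mathrm ia\mathbf f$, for $0<a\le\beta$. It lies in $(\mathbb C^2)^{\otimes l}$ and does not depend on $n$. It is compact because the loss decreases and $\Pi^{\otimes l}$ preserves diagonal entries. All limit points of an orbit in $\mathcal C$ are equilibria.

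**Lemma 4.** *There is $\beta_l\in(0,1/2]$, with $\beta_2=\beta_3=1/2$, such that for $\beta\le\beta_l$, every $\psi\in\mathcal C$ with $\langle\mathbf f,\mathrm{Im}\,\psi\rangle>0$ flows to $\psi_*$.*

*Proof.* The flow commutes with permutations of the modes and with $\psi\mapsto\mathrm{diag}(1,-1)^{\otimes l}\bar\psi$. So on $\mathcal C$, each entry of $\psi$ whose index contains $k$ twos equals $(\mathrm i\sqrt\beta)^k\alpha_k$ with $\alpha_k$ real. The target is $\alpha\equiv1$. Define
$$B_{p,q}=2^{-q}\sum_{j=0}^q(-1)^j\binom qj\alpha_{p+j}\alpha_{p+q-j}-\mathbf 1_{q=0}.$$
This vanishes for odd $q$, and for all $p,q$ when $\alpha\equiv1$. If two indices share $p$ twos and differ in $q$ places, the corresponding entry of the matrix in (10) is $-\mathrm i^q\beta^{p+q/2}B_{p,q}$. Hence
$$\dot\alpha_k=-\sum_{j\equiv k\ (2)}\beta^j\alpha_j\sum_p(-1)^{j-p}\binom kp\binom{l-k}{j-p}B_{p,k+j-2p}.\tag{11}$$

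For $l\le3$, put $x_k=\beta^{k/2}\alpha_k$ and $A=x_0x_2-x_1^2$. For $l=3$, also put $B=x_1x_3-x_2^2$. In both cases the initial value of $4h$ is at most $(1+\beta^2)^l-1<1$. Since $4h\ge(x_0^2-1)^2$, the coordinate $x_0$ is bounded away from zero on $\mathcal C$.

**The case $l=2$.** Equation (11) becomes
$$\dot x_0=x_0(1-x_0^2)-\tfrac12x_2A,\quad\dot x_1=x_1(\beta-x_1^2)+\tfrac12x_1A,\quad\dot x_2=x_2(\beta^2-x_2^2)-\tfrac12x_0A.$$
The nonnegative orthant is invariant, and $\dot x_1\ge x_1(\beta-\frac32x_1^2)$. A limiting equilibrium thus has $x_0,x_1>0$, and then $x_2>0$. If $A>0$, its equations give $x_0x_2<\beta<x_1^2$, a contradiction. If $A<0$, the reverse inequalities give a contradiction. So $A=0$ and $\alpha\equiv1$.

**The case $l=3$.** Equation (11) becomes
$$\begin{aligned}\dot x_0&=x_0(1-x_0^2)-\tfrac32x_2A,&\dot x_1&=x_1(\beta-x_1^2)+x_1A-\tfrac12x_3B,\\ \dot x_2&=x_2(\beta^2-x_2^2)-\tfrac12x_0A+x_2B,\quad&\dot x_3&=x_3(\beta^3-x_3^2)-\tfrac32x_1B.\end{aligned}$$
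The cone $\{x_0\ge x_2\ge0,\ x_1\ge x_3\ge0\}$ is invariant, as one checks on its faces:

- If $x_2=0$, then $\dot x_2=x_0x_1^2/2\ge0$.
- If $x_3=0$, then $\dot x_3=3x_1x_2^2/2\ge0$.
- If $x_0=x_2$, then $\dot x_0-\dot x_2=x_0(1-\beta^2+x_1^2-x_1x_3)\ge0$.
- If $x_1=x_3$, then $\dot x_1-\dot x_3=x_1(\beta-\beta^3+x_0x_2-x_2^2)\ge0$.

In the cone, $\dot x_1\ge x_1(\beta-\frac52x_1^2)$. A limiting equilibrium thus has $x_0,x_1>0$, and then $x_2,x_3>0$. With $s=x_2/x_0$ and $t=x_3/x_1$ in $(0,1]$, it satisfies
$$x_0^2=1-\tfrac{3s}2A,\quad x_1^2=\beta+A-\tfrac t2B,\quad x_2^2=\beta^2+B-\tfrac1{2s}A,\quad x_3^2=\beta^3-\tfrac3{2t}B.$$
Substitute these into $A+x_1^2=sx_0^2=x_2^2/s$ and eliminate $s-\beta$. Likewise, substitute into $B+x_2^2=tx_1^2=x_3^2/t$ and eliminate $t-\beta$. This yields
$$(1+4s^2+4\beta s+3\beta s^3)A=s(2+\beta t+st)B,$$
$$\Big(2+\frac3{2t^2}+\frac{2\beta}t+\frac{\beta t}2\Big)B=\frac1s\Big(\frac12+\beta s+\frac\beta{2t}\Big)A.$$
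The second identity gives $|B|\le|A|/(3s)$. The first then gives $(1+4s^2)|A|\le(\frac56+\frac s3)|A|$. Since $1+4s^2>\frac56+\frac s3$, we get $A=B=0$ and $\alpha\equiv1$.

**General $l$ and small $\beta$.** Write (11) as
$$\begin{aligned}\dot\alpha_k&=-\alpha_0B_{0,k}+\beta^2U_k&&(k\text{ even}),\\ \dot\alpha_k&=-\beta\alpha_1\big(kB_{1,k-1}-(l-k)B_{0,k+1}\big)+\beta^3U_k&&(k\text{ odd}).\end{aligned}\tag{12}$$
The $U_k$ are polynomials in $(\alpha,\beta)$. For odd $k$, each monomial of $U_k$ contains an odd-indexed variable. We have $B_{0,0}=\alpha_0^2-1$ and $B_{1,0}=\alpha_1^2-1$, and for $k\ge2$,
$$B_{0,k}=2^{1-k}\alpha_0\alpha_k+T_k\ \ (k\text{ even}),\qquad B_{1,k-1}=2^{2-k}\alpha_1\alpha_k+T_k\ \ (k\text{ odd}),\tag{13}$$
where $T_k$ is a polynomial in $\alpha_1,\dots,\alpha_{k-1}$.

Consider one of the orbits defining $\mathcal C$. Initially $\alpha=(1,\alpha_1,0,\dots,0)$ with $0<\alpha_1^2\le\beta$, so $|B_{0,k}|\le\beta$. Fix $\Gamma\ge2$. Work on the maximal interval where $\alpha_0\ge\frac12$ and $0<\alpha_1\le2$, where $|\alpha_k|\le\Gamma$ for even $k$, and where $|\alpha_k|\le\Gamma\alpha_1$ for odd $k$. Constants in $O_\Gamma$ depend on $l$ and $\Gamma$ but not on $\beta$. For even $k$,
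$$\dot B_{0,k}=-2^{1-k}\alpha_0^2B_{0,k}+O_\Gamma\Big(\beta+\sum_{j<k}|B_{0,j}|\Big).$$
By induction $B_{0,k}=O_\Gamma(\beta)$. It follows that $\alpha_0=1+O_\Gamma(\beta)$ and
$$\dot\alpha_1=\beta\alpha_1\big(1-\alpha_1^2+O_\Gamma(\beta)\big).\tag{14}$$
In particular $0<\alpha_1^2\le1+O_\Gamma(\beta)$. For odd $k\ge3$, the ratio $w_k=\alpha_k/\alpha_1$ obeys
$$\dot w_k=-\beta\Big(\big(k2^{2-k}\alpha_1^2+1-\alpha_1^2\big)w_k+kT_k+O_\Gamma(\beta)\Big).$$

When $\beta$ is small in terms of $\Gamma$, the coefficient of $w_k$ is at least $2^{-l}$, so $|w_k|\le2^l(k\sup|T_k|+1)$. For even $k\ge2$, (13) gives $|\alpha_k|\le2^k(\sup|T_k|+1)$. Induction on $k$ bounds all these quantities by a constant depending only on $l$. Choose $\Gamma$ larger than that constant, and then choose $\beta_l$ small. The interval is then infinite, and the estimates extend to $\mathcal C$ by continuity.

By (14), an orbit in $\mathcal C$ with $\alpha_1>0$ has limiting equilibria with $\alpha_1=1+O_\Gamma(\beta)$. At such a point, (12) and (13) give $\alpha_k=1+O_\Gamma(\beta)$ successively for all $k$.

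Divide the odd equilibrium equations by $\beta$. By the triangular form (13), the resulting polynomial system has an invertible Jacobian at $\alpha\equiv1$, $\beta=0$. For small $\beta$ it has a unique solution in a fixed neighborhood of that point. Since $\alpha\equiv1$ is a solution for every $\beta$, it is the limit. ∎

### C.3 Leaving the Saddle and Converging

**Lemma 5.** *Let $\beta\le\beta_l$ and $\rho_0>0$. There are $a\in(0,a_1]$ and $T<\infty$, independent of $n$, such that (10) takes every point within $C_1a^2$ of $\mathbf e+\mathrm ia\mathbf f$ to within $\rho_0$ of $\psi_*$ at time $T$. These orbits are $O(1)$ on $[0,T]$.*

*Proof.* Put $\xi=\psi-\mathbf e$. The linear part of (10) acts as $D-\mathbf e\mathbf e^\top-2K$ on $\mathrm{Re}\,\xi$, and as $D-\mathbf e\mathbf e^\top$ on $\mathrm{Im}\,\xi$. Both are scalar on blocks, with scalars at most $\beta$. The remainder has Lipschitz constant $O(\varrho)$ on the ball of radius $\varrho\le1$.

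Fix a small constant $\varrho$, and let $T_a=\beta^{-1}\log(\varrho/a)$. Duhamel's formula and Grönwall's inequality give
$$\|\xi(t)\|\le\|\xi(0)\|\exp\Big(\beta t+O\Big(\int_0^t\|\xi\|\Big)\Big).$$
By continuity, $\|\xi(t)\|\le4\sqrt l\,ae^{\beta t}$ on $[0,T_a]$ for small $a$. The same estimate for differences shows that an initial error $C_1a^2$ becomes $O(a)$ at time $T_a$.

At that time, the orbit of $\mathbf e+\mathrm ia\mathbf f$ lies in $\mathcal C$ and has $\langle\mathbf f,\mathrm{Im}\,\psi\rangle=\varrho+O(\varrho^2)\ge\varrho/2$. Along a sequence $a\to0$, these points converge to some $\psi^\circ\in\mathcal C$. By Lemma 4, the orbit of $\psi^\circ$ is within $\rho_0/2$ of $\psi_*$ at some time $T'$.

By Lemma 1, the vector field is Lipschitz on bounded sets, uniformly in $n$. So a sufficiently small $a$ in the sequence works, with $T=T_a+T'$. ∎

**Lemma 6.** *There are constants $\rho_0,\gamma_0>0$ with the following property. If $\delta,\eta\le\rho_0$, then two-column GD started within $2\rho_0$ of $\psi_*$ converges to $e^{\mathrm i\theta}\psi_*$ with $|\theta|\le\beta$. The error after $t$ steps is $O((1-\gamma_0\eta)^t)$.*

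*Proof.* Since $\psi_*$ has zero loss for every operator, one step maps $\psi_*+\xi$ to
$$\psi_*+(I-\eta\mathcal L)\xi+O\big(\eta(\delta+\|\xi\|)\|\xi\|\big),\qquad\mathcal L\xi:=2\,\Pi^{\otimes l}(\mathrm{Re}\,\xi\psi_*^*)\psi_*.\tag{15}$$
In the real inner product, $\mathcal L$ is symmetric, with quadratic form $2\|\mathrm{Re}\,\mathcal T^{\otimes l}\xi\|_F^2$. Here $\mathcal Tz:=\Pi(zu^*)$ is complex linear and injective.

We first find the kernel of $\mathcal L$. The range of $\mathcal T$ consists of the complex quadratic forms divisible by $\bar u^\top x$. Its conjugate consists of those divisible by $u^\top x$. Since $u$ and $\bar u$ are independent, the two spaces intersect in $\mathbb C\,\mathcal Tu=\mathbb CM^*$. If $\mathrm{Re}\,\mathcal T^{\otimes l}\xi=0$, then $\mathcal T^{\otimes l}\xi$ lies in the $l$-th tensor powers of both spaces, hence in that of their intersection. It follows that $\ker\mathcal L=\mathrm i\mathbb R\psi_*$.

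Next we make the contraction independent of $n$. For $y,y'\in\mathrm{span}(e_1,e_2)$, the map $z\mapsto\Pi(yz^\top)y'$ preserves this plane and is scalar on its complement. Split $V$ according to the set of modes lying in the complement. On each piece, $\mathcal L$ is a fixed finite matrix tensored with an identity. Its nonzero eigenvalues are therefore bounded below, and its eigenprojections are $O(1)$. Summing the norms of the eigencomponents gives an equivalent norm $\|\cdot\|'$. For some $\gamma_0>0$, it satisfies $\|(I-\eta\mathcal L)\xi\|'\le(1-2\gamma_0\eta)\|\xi\|'$ whenever $\xi\perp\mathrm i\psi_*$.

GD commutes with multiplication by a phase. Initially and after each step, rotate the iterate so that $\xi\perp\mathrm i\psi_*$. The first angle is $O(\rho_0)$, and each later one has the order of the remainder in (15). For small $\rho_0$, the norm $\|\xi\|'$ thus contracts by $1-\gamma_0\eta$ per step. The angles sum to $O(\rho_0)$, which we can make at most $\beta$. ∎

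*Proof of Theorem 1.* Take $\rho_0$ from Lemma 6, and then $a,T$ from Lemma 5. By Lemma 1 and the discrete Grönwall inequality, $\lceil T/\eta\rceil$ steps of two-column GD follow (10) with error at most $C_T(\delta+\eta)$, where $C_T$ is independent of $n$. Choose $\delta_0,\eta_0\le\min(a^2,\rho_0)$ so that this error is at most $\rho_0$.

At the time $t_*$ of Lemma 3, delete all columns except the first two. By Lemmas 5 and 6, GD from the resulting point converges to some $W^\theta$ with $|\theta|\le\beta$, at a rate independent of $\epsilon$. The deleted columns are $o(1)$. So for any $\zeta'>0$ and all small $\epsilon$, the true trajectory is within $\zeta'$ of $W^\theta$ at a time $t_1$, with $t_1-t_*$ bounded independently of $\epsilon$.

It remains to show that the trajectory stays there, for which we use the capture argument of [10]. The Łojasiewicz inequality gives $c_0>0$ and $\vartheta\in(0,1)$ such that $\|\nabla h\|_F\ge c_0h^\vartheta$ near the compact set $\{W^\theta\}$. We may shrink $\zeta$ so that this inequality and (6) hold within distance $\zeta$ of that set. There, concavity gives
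$$\|W_{t+1}-W_t\|_F\le\frac2{c_0(1-\vartheta)}\big(h(W_t)^{1-\vartheta}-h(W_{t+1})^{1-\vartheta}\big).$$
For small $\zeta'\le\zeta/2$, this bounds the total path length after $t_1$ by $\zeta/2$. The iterates therefore stay within $\zeta$ of $W^\theta$ and converge. The limit is a critical point, so the Łojasiewicz inequality gives it zero loss. ∎

## D Additional Details for the Gap Condition

Put $\Delta_1=Q-M^*$ and $\Delta_2=P-E_1$. By Lemma 2, both have norm at most $C_2\delta$ for a constant $C_2\ge1$. For $J\in\{1,2\}^j$ with $j\ge1$, define
$$\pi_J=e_1^\top\Delta_{J_1}E_3\Delta_{J_2}E_3\cdots E_3\Delta_{J_j}e_2.$$

**Lemma 7.** *There is a constant $C_3$ with the following property. Suppose that $C_2\delta\le\vartheta\le1/C_3$, and that $|\pi_J|\le\gamma\vartheta^{j-1}$ for all $j$ and $J$. If $\chi^2>C_3\vartheta\gamma^2$, then the gap condition holds.*

*Proof.* Write $\bar R=R_0+Y$, where $R_0=D-\mathbf e\mathbf e^\top$ and $Y=O(\delta)$. The top eigenspace $\mathcal E$ of $R_0$ has eigenvalue $\beta$. It is spanned by $f_1,\dots,f_l$, where $f_j$ has $e_2$ in mode $j$ and $e_1$ elsewhere. All other eigenvalues are at most $\beta^2$. In particular $\mu,\mu'=\beta+O(\delta)$.

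For $\lambda=\beta+O(\delta)$, let $G$ be $(\lambda-R_0)^{-1}$ on $\mathcal E^\perp$ and zero on $\mathcal E$. Eliminating the $\mathcal E^\perp$-component turns the eigenvalue equation for $\bar R$ into $F(\lambda)\xi=\lambda\xi$ on $\mathcal E$, where
$$F(\lambda)=\beta I+\sum_{k\ge1}Y(GY)^{k-1}\Big|_{\mathcal E\to\mathcal E}.$$
As a Schur complement, $F$ is nonincreasing in $\lambda$ in the semidefinite order. By permutation symmetry it has a common diagonal entry $F_{11}$ and a common off-diagonal entry $F_{12}$. Therefore
$$\mu=F_{11}(\mu)+(l-1)F_{12}(\mu),\qquad\mu'=F_{11}(\mu')-F_{12}(\mu').$$
If $\mu\le\mu'$, monotonicity gives $\mu\ge\mu'+lF_{12}(\mu')$. So it suffices to prove $F_{12}(\mu')>0$.

Expand $Y$ into tensor products of $M^*,E_1,\Delta_1,\Delta_2$, and expand $G$ into the $E_\omega$. Then $\langle f_1,Y(GY)^{k-1}f_2\rangle$ is a sum of at most $C^k$ monomials, with coefficients at most $C^k$. Each monomial is a product of scalars $e_a^\top\Delta E_3\cdots E_3\Delta e_b$ with $a,b\in\{1,2\}$. Its total degree $N$ in the $\Delta$'s is at least $k$.

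Modes 1 and 2 must each pass between $e_1$ and $e_2$, so at least two factors are of the form $\pi_J$. The monomial is thus at most $\gamma^2\vartheta^{N-2}$ in absolute value. Summing over $k$, the terms with $N\ge3$ contribute $O(\vartheta\gamma^2)$.

The terms with $N=2$ come from $k=1$, or from $k=2$ through $\mathbf e$ or $e_2\otimes e_2\otimes e_1^{\otimes(l-2)}$. They give
$$\begin{aligned}F_{12}(\lambda)&=Q_{12}^2-P_{12}^2+\frac{(Q_{12}-P_{12})^2}\lambda+\frac{\beta^2Q_{12}^2}{\lambda-\beta^2}+O(\vartheta\gamma^2)\\&=\frac{\chi^2}{\beta(1-\beta)}+O(\vartheta\gamma^2).\end{aligned}$$
The last step uses $\lambda=\beta+O(\delta)$ and $|Q_{12}|,|P_{12}|\le\gamma$. For large $C_3$, this is positive. ∎

*Proof of Theorem 2.* (1) Apply Lemma 7 with $\gamma=\vartheta=C_2\delta$. By Lemma 2, $\chi=\beta\tau+O(\delta^2)$.

(2) We may decrease $\delta$. Let $\Omega$ be the event that $\mathcal A$ is $\delta$-RIP. For each fixed $\delta$, there are $C_\delta,c_\delta>0$ such that $\Omega$ fails with probability at most $C_\delta e^{-c_\delta m}$ when $m\ge C_\delta n$ [11]. We can therefore arrange $\mathbb P(\Omega^c)\le p/4$.

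On $\Omega$, the map $(G_i)\mapsto\mathcal H$ is $3/\sqrt m$-Lipschitz from the Euclidean norm to $\|\cdot\|_\diamond$. Indeed, for matrices $B,B'$ of rank one and unit norm,
$$|\langle\mathcal AB,\mathcal AB'\rangle-\langle\mathcal A'B,\mathcal A'B'\rangle|\le2\sqrt{1+\delta}\,\|G-G'\|_F/\sqrt m.$$
Apply Lemma 2 on the convex ball (5). It shows that, as functions of $(G_i)\in\Omega$, the quantities $\pi_J$ and $\chi-\beta\tau$ have Lipschitz constants $O(j(C_2\delta)^{j-1}/\sqrt m)$ and $O(\delta/\sqrt m)$.

Conjugating every $G_i$ by $I-2E_2$ preserves the Gaussian law and $\Omega$. It reverses the sign of each of these functions. Extend each function to the whole space with the same Lipschitz constant, and take its odd part under this reflection. The result has mean zero and agrees with the original on $\Omega$. By Gaussian concentration, its absolute value exceeds $s$ times the Lipschitz constant with probability at most $2e^{-s^2/2}$.

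Use the level $sj$ for each of the $2^j$ functions $\pi_J$ of length $j$, and the level $s$ for $\chi-\beta\tau$. Choose $s=s(p)$ so that the failure probabilities sum to at most $p/4$. Since $j^2\le4^{j-1}$, outside this event we have on $\Omega$
$$|\pi_J|\le\gamma(4C_2\delta)^{j-1},\qquad|\chi-\beta\tau|\le\gamma\delta,\qquad\gamma=O(s/\sqrt m).$$

Conditionally on the entries $(A_i)_{11}$, the variable $\tau$ is a centered Gaussian with variance $\|\mathcal A(E_1)\|_2^2/(2m)$. This variance is at least $1/(4m)$ on $\Omega$. Hence
$$\mathbb P\big(\Omega\cap\{|\tau|\le p/(8\sqrt m)\}\big)\le p/4.$$

Finally, take $\delta$ small in terms of $l,\beta,p$. With probability at least $1-p$ we then have $|\chi|\ge\beta p/(16\sqrt m)$, and Lemma 7 applies with $\vartheta=4C_2\delta$. ∎
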